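# Minimax Limits of Mahalanobis Distance Detection with Contaminated Reference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors of AI-generated text and of adversarial examples often compare a new representation with a reference sample through its Mahalanobis distance. The reference sample may itself be contaminated. We determine how far from the positive classes a new sample must lie before any detector can find it.

Consider Gaussian classes in dimension $q$ with an unknown common covariance matrix, and $N$ reference rows of which a fraction $\varepsilon$ are replaced. The smallest detectable squared distance is of order
$$\sqrt q+\frac{\varepsilon q^2}{\sqrt{N(q+\varepsilon N)}}.$$
Our bounds match up to constants when $N\ge q^{1+\gamma}$ for a fixed $\gamma>0$, and up to a logarithm down to $N\asymp q$. At a fixed contamination rate, order $q^{3/2}$ rows are therefore necessary and sufficient to detect at the known-parameter rate. Order $q$ rows suffice if the contamination is independent of the clean rows. The obstruction lies in setting the threshold, and it arises already when part of the reference is rewritten by a model fitted to it.

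We also determine the detection boundary under cellwise contamination, up to a factor $\ln^2(1/\varepsilon)$. It is attained by a Mahalanobis score with a ridge of about $\varepsilon^2q$.

## 1. Introduction

A common way to screen content is to embed it with a pretrained model and measure its distance from a collection of genuine, or positive, samples. Lee et al. [18] used the smallest Mahalanobis distance score (MDS) over several Gaussian classes with a common covariance matrix. Zhang, Hu, Peng and Tian [25] apply the MDS to generated text, hallucinations, watermarks and adversarial examples. Because positive samples cannot be fully trusted, they fit the classes by joint casewise and cellwise minimum covariance determinant (MCD) estimators, and they prove that these have high breakdown points.

A breakdown point guarantees that estimates stay bounded. It does not bound false alarms or misses. We study the question that this leaves open: what can be detected from a contaminated reference, and how large must the reference be?

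With known parameters, a shift is detectable when its squared Mahalanobis length is of order $\sqrt q$ [16]. The score of a positive sample is about $q$, so its null distribution must be located to relative accuracy $q^{-1/2}$. Robust estimation theory does not say when this is possible. Order $q$ rows determine the covariance matrix up to a constant factor [7, 21], which is too coarse. About $q^2$ rows determine the whole distribution [11], and that many are needed even to test its covariance robustly [13]. Work on thresholds has treated the null distribution of MCD distances [15] and conformal calibration with contaminated calibration data [3]. To our knowledge, the minimax detection boundary was not known.

The answer is governed by optimism, in the sense of Efron [14]. A fitted MDS is smaller on the rows used to fit it than on new rows, by order $q^2/N$. On clean data this gap is known and can be corrected. Contaminated rows that depend on the clean ones change the gap by an amount that cannot be estimated. Holding out data does not help, since contaminated training rows carry information about the held-out rows. This dependence is natural in AI-content detection, where the machine-written part of a corpus may come from models trained on the human-written part.

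The closest earlier work is on robust mean testing. Narayanan [22] and Canonne et al. [5] analyze adversaries that align their points with the sampling error, an idea that we also use. The latter paper separates adaptive from oblivious contamination at vanishing contamination rates. Our separation is polynomial at every small fixed rate. Blanc and Valiant [4] show, in a general framework, that such gaps are at most polynomial. The exponent $3/2$ also appears in fingerprinting lower bounds for private covariance estimation [17]. For cellwise contamination [2, 23], limits are known for mean estimation [20] and regression [9], and we use a coupling from [9].

Our contributions are the following.

1. We find the detection boundary under casewise contamination. The lower bound applies to every detector, including those based on MCD estimators, sample splitting or conformal calibration. The upper bound is attained by a multi-class MDS detector.
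2. We show that the $q^{3/2}$ requirement persists under a simple model of AI-generated contamination that uses no unknown parameters.
3. We find the boundary under cellwise contamination up to logarithms, together with a regularization level that attains it.

Section 2 formulates the problem and Section 3 constructs the detectors. Section 4 states the theorems, and Section 5 concludes. The appendices contain the proofs.

## 2. Detection framework

There are $K$ positive classes, of sizes $n_1,\dots,n_K$, and $N=\sum_kn_k$. The clean reference consists of independent rows $z_i^{(k)}\sim\mathcal N_q(\mu^{(k)},\Sigma)$ with known labels. The means and $\Sigma\succ0$ are unknown. Write $\mathrm{MD}^2(z,\mu,\Sigma)=(z-\mu)^\top\Sigma^{-1}(z-\mu)$.

**Definition 2.1 (Contamination).** A contamination is a randomized modification of the clean reference, which may depend on the parameters.

- It is *casewise* if it changes at most $\varepsilon n_k$ rows of each class $k$.
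- It is *oblivious* if it is casewise, and the positions and new values are independent of the clean reference.
- It is *cellwise* if it changes at most $\varepsilon n_k$ cells in each column of each class $k$.

The casewise and cellwise models are those used for the breakdown points in [25].

A detector knows $\varepsilon$. It receives the contaminated reference and an independent sample $z_0\sim\mathcal N_q(\theta,\Sigma)$, and it tests
$$H_0:\ \theta\in\{\mu^{(1)},\dots,\mu^{(K)}\}\qquad\text{against}\qquad H_1:\ \min_k\mathrm{MD}^2(\theta,\mu^{(k)},\Sigma)\ge\rho^2 .$$

**Definition 2.2 (Detection boundary).** The risk of a detector is its largest false-alarm probability plus its largest miss probability, each taken over parameters and contaminations. Fix $\alpha\in(0,1)$. The boundaries $\rho^2_{\rm case}$, $\rho^2_{\rm obl}$ and $\rho^2_{\rm cell}$ are the infima of those $\rho^2$ for which some detector has risk at most $\alpha$ in the respective model.

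Constants $c,C,C_0,\dots$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha$. We assume $q\ge q_0(\alpha)$, and $\varepsilon_0$ is a small absolute constant. "With high probability" means with failure probability at most $\alpha/100$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Finally, put
$$\Delta=\frac{\varepsilon q^2}{\sqrt{N(q+\varepsilon N)}}\asymp\min\Big\{\frac{\varepsilon q^{3/2}}{\sqrt N},\ \frac{\sqrt\varepsilon\,q^2}{N}\Big\}.$$

## 3. Robust MDS detectors

### 3.1 Casewise detector

The detector recovers the clean *sample* covariance matrix as closely as possible, because the optimism of that matrix is known. It starts from a *pilot*, meaning an estimate $\Sigma_0$ with $\Sigma/10\preceq\Sigma_0\preceq10\Sigma$. It also uses the standard filtering algorithm $\mathrm{RobustMean}(\beta,\sigma^2)$, whose guarantee is (F1) in Appendix A.

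**Algorithm 1.**

1. Form disjoint pairs of consecutive rows within each class. Let $y_1,\dots,y_m$ be their differences divided by $\sqrt2$.
2. Compute a pilot $\Sigma_0$ from the $y_i$ (Lemma A.2), and put $\tilde y_i=\Sigma_0^{-1/2}y_i$.
3. If $\varepsilon N\ge q$, obtain $M_0$ by applying $\mathrm{RobustMean}(3\varepsilon,\,C(1+q^2/m))$ to the symmetric matrices $\tilde y_i\tilde y_i^\top$. Otherwise set $M_0=m^{-1}\sum_i\tilde y_i\tilde y_i^\top\,\mathbb I\{|\tilde y_i|^2\le40q\}$.
4. Clip the eigenvalues of $M_0$ to $[1/20,20]$, call the result $M_1$, and set $\widehat\Sigma=\Sigma_0^{1/2}M_1\Sigma_0^{1/2}$.
5. Apply $\mathrm{RobustMean}(\varepsilon_0,\,C(1+q/n_k))$ to the rows of class $k$ multiplied by $\Sigma_0^{-1/2}$. Multiply the result by $\Sigma_0^{1/2}$ to obtain $\widehat\mu^{(k)}$.
6. Set $\hat t=\operatorname{med}_i\,y_i^\top\widehat\Sigma^{-1}y_i+q(q+1)/(m-q-1)$. Reject $H_0$ if
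$$\min_k\mathrm{MD}^2(z_0,\widehat\mu^{(k)},\widehat\Sigma)>\hat t+C(\sqrt q+\Delta).$$

### 3.2 Cellwise detector

Here $K=1$, and the features are scaled so that $\Sigma_{jj}\le1$. Put
$$\zeta=C_1\varepsilon\ln(1/\varepsilon),\qquad\lambda=q\varepsilon^2\ln^2(1/\varepsilon).$$
An $N\times q$ array with rows $x_i$, mean $\bar x$ and covariance matrix $S$ (with divisor $N$) is *regular* if $\max_jS_{jj}\le2$ and
$$\sum_{i\in T}(x_i-\bar x)(x_i-\bar x)^\top\preceq\zeta NS\qquad\text{whenever }|T|\le2\varepsilon N .$$
This is a resilience condition in the spirit of [24].

**Algorithm 2.**

1. Change at most $\varepsilon N$ cells in each column of the observed reference to obtain a regular array. If this is impossible, accept $H_0$.
2. Let $\widehat\mu$ and $S'$ be the mean and covariance matrix of that array. Reject $H_0$ if
$$\mathrm{MD}^2(z_0,\widehat\mu,S'+\lambda I)>\operatorname{tr}\{S'(S'+\lambda I)^{-1}\}+C\sqrt{q/(1+\lambda)}.$$

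The constraints in step 1 are semialgebraic, so the array can be chosen measurably. We do not claim that this step is computationally efficient.

## 4. Theoretical properties

### 4.1 Casewise detection boundary

We assume
$$N\ge C_0q,\qquad 0<\varepsilon\le\varepsilon_0,\qquad\min_kn_k\ge\sqrt q,\qquad\ln K\le\min\{\sqrt q,\ \varepsilon\min_kn_k\}.\tag{A}$$
For a single class, only the first two conditions are restrictions.

**Theorem 4.1 (Casewise boundary).** Assume (A), and let $L=\ln N/\ln(N/q)$. Then
$$c\Big(\sqrt q+\frac\Delta L\Big)\le\rho^2_{\rm case}\le C(\sqrt q+\Delta),\qquad\text{whereas}\qquad\rho^2_{\rm obl}\asymp\sqrt q .$$
Algorithm 1 attains the upper bound on $\rho^2_{\rm case}$.

If $N\ge q^{1+\gamma}$, then $L\le1+1/\gamma$ and the bounds match. In this range the known-parameter rate $\sqrt q$ is attainable exactly when $N$ is at least of order
$$\min\{\varepsilon^2q^2,\ \sqrt\varepsilon\,q^{3/2}\}.\tag{1}$$
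For fixed $\varepsilon$ and $N=C_0q$, the boundary is at least of order $q/\ln q$, although $\Sigma$ can already be estimated within a constant factor. The rates depend on the class sizes only through their sum, so the classes can be pooled at no cost.

Apart from the pilot, Algorithm 1 runs in polynomial time. Diakonikolas et al. [10, Theorem 1.7] compute $\Sigma_0$ with $0.9\Sigma\preceq\Sigma_0\preceq1.1\Sigma$, with probability $1-o(1)$, from $m=\tilde O(\varepsilon^2q^{2+2\gamma}+q^{1+\gamma})$ contaminated centered rows in time $m^{O(1/\gamma)}$. For $\varepsilon\le q^{-1/3}$, the sample size (1) is therefore achieved in polynomial time, up to an arbitrarily small power of $q$. In estimation, the size $\varepsilon^2q^2$ is a conjectured computational barrier [10]. In detection, for these $\varepsilon$, it is a statistical one.

### 4.2 Contamination by a fitted generative model

Split each row as $(u,w)\in\mathbb R^p\times\mathbb R^d$, where $p=\lfloor q/2\rfloor$ and $d=q-p$. One may think of $u$ as a prompt and $w$ as a response. Let $\Sigma_B$ be the covariance matrix of the model
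$$u\sim\mathcal N(0,I_p),\qquad w=Bu+\xi,\qquad\xi\sim\mathcal N(0,I_d).\tag{2}$$
Let $U$ and $W$ be the matrices of prompts and responses in the clean reference, and let $G=U^\top U$. *Regeneration at rate $\varepsilon$* has two steps.

1. Fit a generator by drawing from the flat-prior posterior: $B_*^\top=G^{-1}U^\top W+G^{-1/2}Z$, where $Z$ has independent standard normal entries.
2. Independently for each row, with probability $\varepsilon$, replace $w_i$ by a draw from $\mathcal N(B_*u_i,I_d)$.

**Theorem 4.2 (Model-generated contamination).** Let $K=1$, $\mu^{(1)}=0$, $\varepsilon\le\varepsilon_0$ and $N\ge C_0q^{4/3}$, and let $\Sigma$ range over the matrices $\Sigma_B$. Suppose that a detector's largest false-alarm probability on regenerated references, plus its largest miss probability on clean references, is at most $\alpha$. Then
$$\rho^2\ge c\,(\sqrt q+\varepsilon q^2/N).$$

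For fixed $\varepsilon$ and $N$ in this range, not knowing whether a reference has been partly regenerated thus costs as much as worst-case contamination. There is a simple remedy when trusted data exist. Two clean samples from one class, independent of the contaminated reference, restore the rate $\sqrt q$ (Appendix B.1).

### 4.3 Cellwise detection boundary

**Theorem 4.3 (Cellwise boundary).** Let $K=1$, $N\ge q^2$, $8/q\le\varepsilon\le\varepsilon_0$ and $0<a\le1/12$. Let $\Sigma$ range over the matrices with $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge a$. Put
$$\Phi=\sqrt q+\frac{\varepsilon q}{a}\min\{1,\varepsilon\sqrt q\}.$$
Then
$$c\,\Phi\le\rho^2_{\rm cell}\le C\,\Phi\ln^2(1/\varepsilon).$$
Algorithm 2, which does not use $a$, attains the upper bound. More precisely, it has risk at most $\alpha$ against all alternatives with
$$\mathrm{MD}^2(\theta,\mu^{(1)},\Sigma+\lambda I)\ge C\sqrt{q/(1+\lambda)}.\tag{3}$$

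Unlike the casewise loss, this loss does not vanish as $N$ grows. The theorem also gives a statistical meaning to the eigenvalue floor imposed in [23, 25]. Flooring the spectrum at about $\varepsilon^2q$ loses only logarithmic factors against the best possible detector.

Some lower bound on $\varepsilon q$ is needed. If $\varepsilon\le\varepsilon_0/q$, then at most $\varepsilon_0N$ rows are affected, and Theorem 4.1 gives the rate $\sqrt q$ for every $a$.

## 5. Conclusion

Suitably fitted Mahalanobis scores are minimax optimal, up to the stated logarithms, under both contamination models. Casewise contamination limits how well the threshold can be set, and at a fixed rate this limit disappears at order $q^{3/2}$ rows. Cellwise contamination limits the use of low-variance directions at every sample size.

Our bounds leave a factor $L$ when $N=q^{1+o(1)}$, and a factor $\ln^2(1/\varepsilon)$ in the cellwise model. We have not treated class-specific covariance matrices, except that the case $K=1$ applies when a sample is tested against one stated class.

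## Appendix A. Auxiliary results

We use the following known facts.

**(F1) Filtering [12, 24].** Let $v_1,\dots,v_m$ be points of a Euclidean space with empirical covariance at most $\sigma^2I$. Suppose that at most $\beta m$ of them are replaced, where $\beta$ is below an absolute constant. In polynomial time, $\mathrm{RobustMean}(\beta,\sigma^2)$ returns a point within $C\sigma\sqrt\beta$ of the average of the original points.

**(F2) [1, Theorem 1 and Remark 2].** Let $V_1,\dots,V_m\in\mathbb R^D$ be independent, and suppose that their projections on unit vectors have subexponential norm $O(1)$. Suppose also that $\max_i|V_i|\lesssim\sqrt D\max\{1,(m/D)^{1/4}\}$ with probability at least $1-e^{-\sqrt D}$. Then $\|\sum_iV_iV_i^\top\|\lesssim m+D$ with probability at least $1-2e^{-c\sqrt D}$.

**(F3) Gaussian matrices.** The largest singular value of an $m\times p$ standard Gaussian matrix exceeds $\sqrt m+\sqrt p+t$ with probability at most $e^{-t^2/2}$. For $m\ge p$, the smallest is below $\sqrt m-\sqrt p-t$ with probability at most $e^{-t^2/2}$.

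**(F4) Total variation [8].** For $A,A'\succ0$,
$$\mathrm{TV}\big(\mathcal N(0,A),\mathcal N(0,A')\big)\le\tfrac32\|A^{-1/2}(A'-A)A^{-1/2}\|_F .$$

**(F5) Mehler's formula.** Let $\xi\in\mathbb R^N$ and $\xi_0\in\mathbb R$ be jointly Gaussian, each standard, with $\operatorname{Cov}(\xi,\xi_0)=v$ and $|v|<1$. Let $\mathcal L_v$ be the likelihood ratio of $d$ independent copies with respect to $v=0$. Gaussian integration gives $\mathbb E_0[\mathcal L_v\mathcal L_{v'}]=(1-v^\top v')^{-d}$.

**Lemma A.1.** Fix $A\succeq0$, vectors $\widehat\mu^{(k)}$ and numbers $\hat t$ and $\omega\gtrsim1+\ln K$. Write $|x|_A^2=x^\top Ax$ and $\bar A=\Sigma^{1/2}A\Sigma^{1/2}$. Suppose that
$$\|\bar A\|\lesssim1,\qquad\|\bar A\|_F\lesssim\omega,\qquad|\hat t-\operatorname{tr}\bar A|\lesssim\omega,\qquad\max_k|\widehat\mu^{(k)}-\mu^{(k)}|_A^2\lesssim\omega .$$
For suitable $C,C'$, consider the rule that rejects when $\min_k|z_0-\widehat\mu^{(k)}|_A^2>\hat t+C\omega$. It errs with probability at most $\alpha/4$ under $H_0$, and also whenever $\min_k|\theta-\mu^{(k)}|_A^2\ge C'\omega$.

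*Proof.* Write $z_0=\theta+g$ and $r_k=|\theta-\widehat\mu^{(k)}|_A$. Then
$$|z_0-\widehat\mu^{(k)}|_A^2=|g|_A^2+2g^\top A(\theta-\widehat\mu^{(k)})+r_k^2 .$$
The first term has mean $\operatorname{tr}\bar A$ and variance $2\|\bar A\|_F^2$. The second is centered Gaussian with variance at most $4\|\bar A\|r_k^2$. With high probability, for all $k$, its absolute value is at most $Cr_k\sqrt{1+\ln K}\le r_k^2/2+O(\omega)$.

Hence, with $r=\min_kr_k$, the score minus $\hat t$ lies between $r^2/2-O(\omega)$ and $3r^2/2+O(\omega)$. Under $H_0$ we have $r^2\lesssim\omega$. Under the stated alternative we have $r\ge\sqrt{C'\omega}-O(\sqrt\omega)$. ∎

**Lemma A.2.** Suppose that $m\ge Cq$ and that $y_1,\dots,y_m$ agree with an i.i.d. $\mathcal N_q(0,\Sigma)$ sample in at least $0.9m$ positions. Then an estimate $\Sigma_0$ based on the $y_i$ is a pilot with high probability.

*Proof.* Slabs have VC dimension $O(q)$, so with high probability their clean empirical frequencies are uniformly within $0.05$ of their probabilities. The median of $|v^\top y_i|$ then lies between the $0.35$ and $0.65$ quantiles of $|\mathcal N(0,v^\top\Sigma v)|$. Thus
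$$0.2\,v^\top\Sigma v\le\operatorname{med}_i(v^\top y_i)^2\le0.9\,v^\top\Sigma v\qquad\text{for all }v.$$
In a fixed enumeration of the rational positive definite matrices, take the first $\Sigma_0$ such that
$$0.1\,v^\top\Sigma_0v\le\operatorname{med}_i(v^\top y_i)^2\le v^\top\Sigma_0v\qquad\text{for all }v.$$
Every matrix close enough to $\Sigma$ qualifies, and every qualifying matrix is a pilot. ∎

## Appendix B. Proofs for results

### B.1 Proof of Theorem 4.1: upper bounds

Let $x_1,\dots,x_m$ be the clean differences. They are i.i.d. $\mathcal N(0,\Sigma)$. We have $m\ge N/3$, and $y_i\ne x_i$ for at most $3\varepsilon m$ indices.

We carry out the analysis in coordinates where $\Sigma=I$, on the event that $\Sigma_0$ is a pilot. Passing between these coordinates and those of the algorithm changes squared lengths and unitarily invariant matrix norms by factors of at most $10$. This is a deterministic statement, so the dependence of $\Sigma_0$ on the data causes no difficulty.

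Put $M=m^{-1}\sum_ix_ix_i^\top$ and $V_i=x_ix_i^\top-I$. By (F3), $I/2\preceq M\preceq2I$ with high probability.

**Step 1: the class means.** By (F3) and $\ln K\le\sqrt q$, the following holds with high probability for all $k$. The clean empirical covariance of class $k$ is at most $C(1+q/n_k)I$, and its clean average has squared error at most $Cq/n_k$. By (F1),
$$|\widehat\mu^{(k)}-\mu^{(k)}|^2\lesssim1+q/n_k\lesssim\sqrt q .$$

**Step 2: recovery of $M$.** Suppose first that $\varepsilon N\ge q$. View the $V_i$ as vectors in dimension $q(q+1)/2$. Their unit projections are centered Gaussian quadratic forms, with subexponential norm $O(1)$. Also $\max_i\|V_i\|_F\lesssim q+\ln m$ with probability at least $1-e^{-q}$. By (F2), their empirical covariance has norm $O(1+q^2/m)$. By (F1), step 3 of the algorithm therefore recovers $M$ with Frobenius error $O(\sqrt\varepsilon(1+q/\sqrt m))$.

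Suppose next that $\varepsilon N<q$. Every unchanged row with $|x_i|^2\le4q$ is retained, and every retained row has squared length $O(q)$. The nuclear-norm error of step 3 is thus at most
$$C\varepsilon q+\frac1m\sum_i|x_i|^2\,\mathbb I\{|x_i|^2>4q\}.$$
The last term has expectation $O(1)$.

By Mirsky's inequality, eigenvalue clipping gives a nearest matrix with spectrum in $[1/20,20]$, in either norm. In the algorithm's coordinates, $M$ has its spectrum in this interval. So clipping at most doubles the error, and $\|\widehat\Sigma^{-1}\|,\|\widehat\Sigma\|\le200$.

Consequently the matrix
$$\widehat F=\widehat\Sigma^{-1}-M^{-1}=\widehat\Sigma^{-1}(M-\widehat\Sigma)M^{-1}$$
belongs with high probability to a deterministic set $\mathcal F$. This set consists of the symmetric matrices $F$ with $\|F\|\le C$ and
$$\|F\|_F\le C\sqrt\varepsilon\,(1+q/\sqrt m)\ \ \text{ if }\varepsilon N\ge q,\qquad\|F\|_*\le C(1+\varepsilon q)\ \ \text{ if }\varepsilon N<q .$$

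**Step 3: calibration.** Let $s_i$ be independent random signs and put $\bar V=m^{-1}\sum_is_iV_i$. Then
$$\mathbb E\|\bar V\|_F^2=q(q+1)/m,\qquad\mathbb E\|\bar V\|\le2\,\mathbb E\|M-I\|\lesssim\sqrt{q/m}.$$
For fixed $F\in\mathcal F$ we have $\mathbb E|\langle V_1,F\rangle|\le\sqrt2\|F\|_F\lesssim\sqrt q$. Symmetrization and the contraction principle give
$$\mathbb E\sup_{F\in\mathcal F}\frac1m\sum_i|x_i^\top Fx_i-\operatorname{tr}F|\le C\sqrt q+2\,\mathbb E\sup_{F\in\mathcal F}\langle\bar V,F\rangle\lesssim\sqrt q+\Delta .\tag{4}$$
The last step uses $\langle\bar V,F\rangle\le\|\bar V\|_F\|F\|_F$ when $\varepsilon N\ge q$, and $\langle\bar V,F\rangle\le\|\bar V\|\,\|F\|_*$ otherwise.

The variable $x_i^\top M^{-1}x_i/m$ has the $\mathrm{Beta}(q/2,(m-q)/2)$ law. Hence $x_i^\top M^{-1}x_i$ has mean $q$ and variance at most $2q$. Together with (4), this gives, with high probability,
$$\frac1m\sum_i\big|x_i^\top\widehat\Sigma^{-1}x_i-q-\operatorname{tr}\widehat F\big|\lesssim\sqrt q+\Delta .$$
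At least three quarters of the clean scores are therefore within $O(\sqrt q+\Delta)$ of $q+\operatorname{tr}\widehat F$. Fewer than a quarter of the scores are changed, so the observed median is within the same distance.

For an independent $g\sim\mathcal N(0,I)$, the variable $g^\top M^{-1}g$ has Hotelling's law $m\chi^2_q/\chi^2_{m-q+1}$. Its mean is $q+q(q+1)/(m-q-1)$ and its variance is $O(q)$. Its conditional expectation $\operatorname{tr}M^{-1}$ has the same mean and no larger variance. Since $\operatorname{tr}\widehat\Sigma^{-1}=\operatorname{tr}M^{-1}+\operatorname{tr}\widehat F$, we conclude that, with high probability,
$$|\hat t-\operatorname{tr}\widehat\Sigma^{-1}|\lesssim\sqrt q+\Delta .$$
Apply Lemma A.1 conditionally on the reference, with $A=\widehat\Sigma^{-1}\succeq I/200$ and $\omega=\sqrt q+\Delta$. This proves the casewise upper bound.

**Step 4: oblivious contamination.** Condition on the positions and values of the contamination. Compute $\Sigma_0$ from the first half of the differences, and let $\hat t$ be the median of $y_i^\top\Sigma_0^{-1}y_i$ over the second half.

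The clean differences in the second half are independent of $\Sigma_0$. Their scores thus have conditional mean $\operatorname{tr}\Sigma_0^{-1}$ and variance $O(q)$. As in Step 3, $|\hat t-\operatorname{tr}\Sigma_0^{-1}|\lesssim\sqrt q$ with high probability. Step 1 and Lemma A.1, with $A=\Sigma_0^{-1}$ and $\omega=\sqrt q$, give $\rho^2_{\rm obl}\lesssim\sqrt q$.

Under casewise contamination, the score of one clean difference that is independent of the reference can serve as $\hat t$ in the same way. This justifies the remark after Theorem 4.2. ∎

### B.2 Proof of Theorem 4.1: lower bounds

We use the standard comparison of two mixtures. Put one prior on null instances and another on alternatives, each instance including its contamination. Suppose that the second prior satisfies $H_1$ except with probability $\eta_1$, and that the two laws of the observations are within $\eta_2$ in total variation. Then every detector has risk at least $1-\eta_1-\eta_2$.

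Below, $\eta\le1/48$ is a small constant depending on $\alpha$, and $o(1)$ refers to $q\to\infty$.

**Step 1: the submodel.** Take $\Sigma=\Sigma_B$ as in (2), and $\mu^{(k)}=(k\rho,0,\dots,0)$. Let $\theta=\mu^{(1)}+(0,\delta)$ with $\delta\sim\mathcal N(0,\sigma^2I_d)$, where $\sigma=0$ under the null.

The squared Mahalanobis length of a vector $(x,y)$ is $|x|^2+|y-Bx|^2$. So $\theta$ is at distance $|\delta|$ from $\mu^{(1)}$ and at distance at least $\rho$ from the other means. Thus $H_1$ holds with probability $1-o(1)$ for
$$\rho^2=\sigma^2d/2 .\tag{5}$$
The class means are fixed, and we subtract them from now on.

Take $B=0$, no contamination and $\sigma^2=\eta/\sqrt q$. Then (F4) and (5) give $\rho^2_{\rm case}\ge\rho^2_{\rm obl}\gtrsim\sqrt q$. If $N>q^2$, then $\Delta\le1$ and the theorem follows. It remains to prove $\rho^2_{\rm case}\gtrsim\Delta/L$ for $N\le q^2$.

Give $B$ independent $\mathcal N(0,q^2)$ entries. Let $U$ be the $N\times p$ matrix of reference prompts and $u$ the prompt of $z_0$. Put
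$$G=U^\top U,\qquad H=UG^{-1}U^\top,\qquad h=UG^{-1}u,\qquad h_0=|h|^2=u^\top G^{-1}u .$$
Then $h_0\sim\chi^2_p/\chi^2_{N-p+1}$, so
$$\bar h:=\mathbb Eh_0=\frac p{N-p-1}\in\Big[\frac q{3N},\frac qN\Big],\qquad\operatorname{Var}h_0\lesssim\frac q{N^2}.\tag{6}$$
By rotation invariance, $h/|h|$ is uniform on the sphere and independent of $h_0$. Hence, with probability $1-o(1)$,
$$G\succeq NI/4,\qquad h_0\le1/2,\qquad\max_{1\le i\le N}h_i^2\le6h_0\ln N/N .\tag{7}$$

**Step 2: a family of contaminations.** Give the rows *marks* $\kappa\in\mathbb R^N$. With $D=\operatorname{diag}(\kappa)$, define
$$\Gamma(\kappa)=I+DH+HD .$$
If $\|DH\|\le1/4$, then $\Gamma(\kappa)\succeq I/2$. The principal submatrix of $\Gamma(\kappa)$ on $\{i:\kappa_i=0\}$ is the identity.

An adversary who knows $B$ knows the noise matrix $W-UB^\top$. In each of its $d$ columns, the adversary can keep the entries with $\kappa_i=0$ and redraw the others from their conditional law under $\mathcal N(0,\Gamma(\kappa))$. This changes only the rows with nonzero marks. The new noise columns are i.i.d. $\mathcal N(0,\Gamma(\kappa))$ and independent of $B$.

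The next lemma shows that this contamination looks like a correlation between a clean reference and $z_0$. It also shows that shifting all the marks looks like changing $\sigma^2$. Define
$$\tilde U=\begin{pmatrix}U\\u^\top\end{pmatrix},\qquad\Lambda(\kappa,s)=\begin{pmatrix}I&-Dh\\-h^\top D&s\end{pmatrix}.$$
Let $Q(\kappa,s)$ be the law of $\tilde UB^\top$ plus an independent matrix with i.i.d. $\mathcal N(0,\Lambda(\kappa,s))$ columns.

**Lemma B.1.** Fix $U,u,\kappa$ satisfying (7) and $\|DH\|\le1/4$. Suppose that the reference noise columns are i.i.d. $\mathcal N(0,\Gamma(\kappa))$, independently of $B$. Let $|b|\le1$ and $\Lambda(\kappa+b\mathbf 1,s)\succ0$. Then the law of the $N+1$ responses is within
$$C\big(N^{-1/2}+\sqrt q\,|1+\sigma^2-2bh_0-s|\big)$$
of $Q(\kappa+b\mathbf 1,s)$ in total variation, with an absolute constant $C$.

*Proof.* Both laws have $d$ i.i.d. centered Gaussian columns. The two covariance matrices are
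$$A=q^2\tilde U\tilde U^\top+\operatorname{diag}(\Gamma(\kappa),1+\sigma^2),\qquad A'=q^2\tilde U\tilde U^\top+\Lambda(\kappa+b\mathbf 1,s).$$
Direct multiplication gives
$$Y\tilde U^\top+\tilde UY^\top=\begin{pmatrix}DH+HD&(D+bI)h\\h^\top(D+bI)&2bh_0\end{pmatrix}\qquad\text{for }\ Y=\begin{pmatrix}DUG^{-1}\\b\,u^\top G^{-1}\end{pmatrix}.$$
Therefore
$$A-A'=Y\tilde U^\top+\tilde UY^\top+\operatorname{diag}(0,\dots,0,\ 1+\sigma^2-2bh_0-s).$$
Since $A\succeq q^2\tilde U\tilde U^\top+I/2$, we have $\|A^{-1/2}\tilde U\|\le1/q$ and $\|A^{-1}\|\le2$. Moreover,
$$\|Y\|_F^2\le\|G^{-1}\|\,(p\|DH\|^2+b^2h_0)\lesssim q/N .$$
Applying (F4) to the $d$ columns jointly gives the claim. ∎

**Step 3: two laws for the marks.** We match moments, following the method of [19]. A related use, for an unknown null location, is in [6]. Set
$$R=\eta\sqrt{\frac N{q+\varepsilon N}},\qquad J=\lceil5L\rceil,\qquad b=\frac{\eta\varepsilon R}J .$$
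Then $b\le\min\{\eta^2,R/2\}$. For a polynomial $f$ of degree at most $J$, Bernstein's inequality for the derivative gives
$$|f(b)-f(0)|\le\frac{2Jb}R\max_{[-R,R]}|f|=2\eta\varepsilon\max_{[-R,R]}|f| .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-R,R]$, of total variation norm at most $2\eta\varepsilon$, with $\int f\,d\nu=f(b)-f(0)$ for all such $f$. Taking $f=1$ shows that its positive and negative parts $\nu_\pm$ have the same mass $m_\nu\le\eta\varepsilon$. Writing $\mathbb D_x$ for the point mass at $x$, define
$$\pi_0=\frac{\mathbb D_0+\nu_+}{1+m_\nu},\qquad\pi_1=\frac{\mathbb D_b+\nu_-}{1+m_\nu}.$$
These probability measures on $[-R,R]$ have the same first $J$ moments.

Under the null, draw $\kappa\sim\pi_0^{\otimes N}$. Under the alternative, draw $\kappa$ so that $\kappa+b\mathbf 1\sim\pi_1^{\otimes N}$, and set $\sigma^2=2b\bar h$. In both cases each mark is nonzero with probability at most $\eta\varepsilon$. The adversary acts as in Step 2, unless a class budget would be exceeded or $\|DH\|>1/4$. In those cases it does nothing.

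These exceptions are rare. Put $j_k=\lfloor\varepsilon n_k\rfloor+1$, so that $j_k\ge\max\{1,\ln K\}$ by (A). The probability that some budget is exceeded is at most
$$\sum_k\binom{n_k}{j_k}(\eta\varepsilon)^{j_k}\le\sum_k(e\eta)^{j_k}\le e^2\eta .$$
Otherwise the set $T$ of rows with nonzero marks has at most $\varepsilon N$ elements. It is independent of $U$, so (F3) gives $\|U_T\|\le3\sqrt{q+\varepsilon N}$ with probability $1-o(1)$. On (7) this implies
$$\|DH\|\le2R\,\|U_T\|\,\|G^{-1/2}\|\le12\eta\le1/4 .$$

By (6) and Markov's inequality, with probability at least $1-\eta$ we also have
$$R^2h_0\le\eta .\tag{8}$$
On (8), $\Lambda(\kappa',1)\succ0$ for every $\kappa'\in[-R,R]^N$.

Apply Lemma B.1 with $s=1$, using shift $0$ under the null and shift $b$ under the alternative. The second error term vanishes under the null. Under the alternative, its expectation is $O(bq/N)=O(\eta)$ by (6). Thus, up to a total error $O(\eta)+o(1)$, we may assume (7) and (8) and replace the two conditional laws of the responses by
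$$\bar Q_j=\int Q(\kappa,1)\,\pi_j^{\otimes N}(d\kappa),\qquad j=0,1 .$$

**Step 4: the mixtures are close.** Fix $U,u$ satisfying (7) and (8). Adding the independent matrix $\tilde UB^\top$ cannot increase total variation, so it suffices to compare the noise matrices. We change the law of the marks from $\pi_0$ to $\pi_1$ one row at a time.

Fix a row $i$ and all the other marks. Let $(\xi,\xi_0)\sim\mathcal N(0,\Lambda(\kappa,1))$ be a noise column, and put
$$\xi_0'=\frac1{s_i}\Big(\xi_0+\sum_{l\ne i}\kappa_lh_l\xi_l\Big),\qquad s_i^2=1-\sum_{l\ne i}\kappa_l^2h_l^2\ge\frac12 .$$
This invertible change of variables does not involve $\kappa_i$. The pair $(\xi_i,\xi_0')$ is independent of $(\xi_l)_{l\ne i}$. It is standard bivariate normal with correlation $\varrho=-\kappa_ih_i/s_i$. By (7) and (8),
$$\varrho^2\le x:=12\eta\ln N/N .$$

Average the likelihood ratio of the $d$ pairs over $\kappa_i\sim\pi_0$, and separately over $\kappa_i\sim\pi_1$. By (F5) and the matching of moments, the squared $L^2$ distance between the two averages is
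$$\sum_{\ell>J}\binom{d+\ell-1}\ell\Big(\int\varrho^\ell\,d(\pi_0-\pi_1)\Big)^2\le4\sum_{\ell>J}\binom{d+\ell-1}\ell x^\ell\le4\Big(\frac qN\Big)^{J}\Big(1-\frac{Nx}q\Big)^{-d}.$$
Because $N\le q^2$, we have $Nx/q\le1/2$. The last factor is then at most $e^{2dNx/q}\le N^{24\eta}\le N$. Also $(q/N)^J\le N^{-5}$, by the choice of $J$.

Each row therefore contributes at most $N^{-2}$ in total variation, and $\mathrm{TV}(\bar Q_0,\bar Q_1)\le1/N$.

It follows that every detector has risk at least $1-O(\eta)-o(1)>\alpha$. By (5), the separation at which this holds is
$$\rho^2=b\bar hd\gtrsim\frac{\varepsilon R}J\cdot\frac{q^2}N\gtrsim\frac\Delta L.\qquad∎$$

### B.3 Proof of Theorem 4.2

We keep the submodel, the prior on $B$ and the notation of Appendix B.2. The bound $\rho^2\gtrsim\sqrt q$ follows from Step 1 there, applied with the present null as explained at the end of this proof. Neither Lemma B.1 nor (6) and (7) used the condition $N\le q^2$.

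Under the null, regenerate the reference, and let $\kappa_i\in\{0,1\}$ indicate the regenerated rows. A clean noise column $\xi$ becomes
$$(I-D)\xi+D(H\xi+UG^{-1/2}g+g'),$$
where $g$ and $g'$ are independent standard Gaussian vectors. This column is independent of $B$. Since $D^2=D$, its covariance matrix is
$$(I-D)+(I-D)HD+DH(I-D)+D(2H+I)D=\Gamma(\kappa).$$
With probability $1-o(1)$, at most $2\varepsilon N+q$ rows are regenerated. Then (F3) gives $\|DH\|\le1/4$ with probability $1-o(1)$, provided that $\varepsilon_0$ is small.

Apply Lemma B.1 with $\sigma=0$, $b=-\varepsilon$ and $s=1+2\varepsilon\bar h$. By (6), the null law is within $o(1)$ of the mixture of the laws $Q(\kappa-\varepsilon\mathbf 1,s)$.

We compare this mixture with $Q(0,s)$. For an independent copy $\kappa'$ of $\kappa$, put
$$X=\frac1s\sum_{i=1}^N(\kappa_i-\varepsilon)(\kappa_i'-\varepsilon)h_i^2,\qquad V=\sum_{i=1}^Nh_i^4 .$$
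By (F5) and data processing, the conditional $\chi^2$ divergence given $U,u$ is at most $\mathbb E(1-X)^{-d}-1$. On (7) we have $|X|\le1/2$. The summands of $X$ are independent, centered and bounded by $h_i^2$. Hence $\mathbb EX^2\le V$, and Hoeffding's lemma gives $\mathbb Ee^{tX}\le e^{t^2V/2}$. By the Cauchy–Schwarz inequality,
$$\mathbb E(1-X)^{-d}-1\le\mathbb E\big[2d|X|e^{2d|X|}\big]\le2\sqrt2\,d\sqrt V\,e^{4d^2V}.$$
Since $h/|h|$ is uniform and independent of $h_0$,
$$\mathbb E[d^2V]=\frac{3d^2\,\mathbb Eh_0^2}{N+2}\lesssim\frac{q^4}{N^3}\le C_0^{-3}.$$
Taking $C_0$ large makes the average total variation distance at most $\eta$.

Under the alternative, leave the reference clean and take $\sigma^2=2\varepsilon\bar h+\eta/\sqrt q$. The responses then have law $Q(0,s+\eta/\sqrt q)$. By (F4), as in Step 1, this is within $3\eta/2$ of $Q(0,s)$. The risk therefore exceeds $\alpha$ at the separation (5), which is of order $\sqrt q+\varepsilon q^2/N$. ∎

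### B.4 Proof of Theorem 4.3: upper bound

Write $\mu=\mu^{(1)}$. Let $X$ be the clean array, with mean $\bar x$ and covariance matrix $S$. Since $N\ge q^2$, with high probability
$$\Sigma/2\preceq S\preceq2\Sigma,\qquad\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F\lesssim1,\qquad\mathrm{MD}^2(\bar x,\mu,\Sigma)\le1 .\tag{9}$$
Apply (F3) to the whitened rows, with a union bound over all sets of $\lfloor2\varepsilon N\rfloor$ rows. Since $\varepsilon N\ge q$, this gives, with high probability,
$$\sum_{i\in T}(x_i-\mu)(x_i-\mu)^\top\preceq C\varepsilon N\ln(1/\varepsilon)\,\Sigma\qquad\text{whenever }|T|\le2\varepsilon N .$$
Together with (9), this shows that $X$ is regular when $C_1$ is large. So the algorithm finds a regular array $X'$. Column $j$ of $E=X'-X$ is supported on a set $T_j$ with $|T_j|\le2\varepsilon N$.

Let $X_c$ and $X_c'$ be the centered arrays. By regularity, column $j$ of either array has norm at most $\sqrt{2\zeta N}$ on $T_j$. Outside $T_j$, column $j$ of $X_c'-X_c$ is constant and equal to $\bar x_j-\widehat\mu_j$. That column sums to zero. It follows that
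$$|\widehat\mu_j-\bar x_j|\lesssim\sqrt{\varepsilon\zeta}\lesssim\zeta,\qquad|E_{\cdot j}|\lesssim\sqrt{\zeta N}.\tag{10}$$

For a symmetric matrix $A$, the columns of $(X_c+X_c')A$ sum to zero. Therefore
$$N\operatorname{tr}A(S'-S)=\langle X_c'-X_c,\,(X_c+X_c')A\rangle=\langle E,\,(X_c+X_c')A\rangle .$$
By regularity, column $j$ of $X_cA$ has norm at most $\sqrt{\zeta N}\,|S^{1/2}A_{\cdot j}|$ on $T_j$, and likewise for $X_c'A$. Sum over $j$, using (10) and $\zeta\sqrt q\asymp\sqrt\lambda$. We obtain
$$|\operatorname{tr}A(S'-S)|\lesssim\sqrt\lambda\,\big(\|S^{1/2}A\|_F+\|S'^{1/2}A\|_F\big).\tag{11}$$

First take $A=vv^\top$ in (11). This gives
$$\big|\sqrt{v^\top S'v}-\sqrt{v^\top Sv}\big|\lesssim\sqrt\lambda\,|v| .$$
Hence $S'+\lambda I$, $S+\lambda I$ and $\Sigma+\lambda I$ are within constant factors of one another in the positive semidefinite order.

Now take $A=(S'+\lambda I)^{-1}$ and $\omega=\sqrt{q/(1+\lambda)}\ge1$. Let $P$ be any of $S'$, $S$ and $\Sigma$. Then $\|P^{1/2}AP^{1/2}\|\lesssim1$ and $\operatorname{tr}P\le2q$, so
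$$\operatorname{tr}AP\lesssim\min\{q,q/\lambda\}\lesssim\omega^2 .$$
Consequently $\|P^{1/2}AP^{1/2}\|_F\lesssim\omega$ and $\|P^{1/2}A\|_F\lesssim\omega/\sqrt\lambda$.

By (11), $|\operatorname{tr}A(S'-S)|\lesssim\omega$. By (9) and the Cauchy–Schwarz inequality, $|\operatorname{tr}A(S-\Sigma)|\lesssim\omega$. By (9) and (10), $|\widehat\mu-\mu|_A^2\lesssim1+q\zeta^2/\lambda\lesssim1$. Lemma A.1, with $\hat t=\operatorname{tr}AS'$, now proves (3).

Finally, $\Sigma+\lambda I\preceq(1+\lambda/a)\Sigma$. Hence
$$\rho^2_{\rm cell}\lesssim(1+\lambda/a)\sqrt{q/(1+\lambda)}\le\Phi\ln^2(1/\varepsilon).\qquad∎$$

### B.5 Proof of Theorem 4.3: lower bound

Let $e=\mathbf 1/\sqrt d\in\mathbb R^d$ and $\Pi=I-ee^\top$. The following coupling is from [9, Lemma 3.1]. We include its short proof.

**Lemma B.2.** The laws $\mathcal N(ye,\Pi)$ and $\mathcal N(y'e,\Pi)$ have a coupling in which each coordinate differs with probability at most $1/d+|y-y'|/\sqrt d$.

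*Proof.* Set aside a uniformly random coordinate. The others have precision matrix $I+\mathbf 1\mathbf 1^\top$, so each has conditional variance $1/2$ given the rest. Shift their means by $(y'-y)/\sqrt d$ one at a time, using a maximal coupling of the conditional laws. Each step changes only its own coordinate, and does so with probability at most $|y-y'|/\sqrt d$. Finally, choose the remaining coordinate to give the required sum. ∎

We construct covariance matrices with diagonal entries at most $4$ and eigenvalues at least $4a$. Dividing all observations by $2$ then puts them in the required class. Set
$$b^2=12a,\qquad\tau=\min\{1,\varepsilon\sqrt q/16\},\qquad\sigma^2=\eta(\varepsilon+q^{-1/2}).$$

**The null.** The reference is clean, and its law $P_0$ has independent blocks
$$u\sim\mathcal N(0,(1+\eta\varepsilon)I_p),\qquad w\sim\mathcal N\big(0,\ \Pi+(\tau^2+b^2)ee^\top\big).$$

**The alternative.** Draw $\delta\sim\mathcal N(0,\sigma^2I_p)$, and put $v=\delta/|\delta|$ and $\theta=(\delta,0)$. The clean rows are $(u,w)$ with
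$$w=\Pi g'+(\tau v^\top u+b\xi)e,$$
where $u$, $g'$ and the scalar $\xi$ are independent and standard Gaussian. The squared Mahalanobis length of $(x,y)$ is
$$|x|^2+|\Pi y|^2+(e^\top y-\tau v^\top x)^2/b^2\le3(|x|^2+|y|^2)/b^2 .$$
So the eigenvalues are at least $4a$. With probability $1-o(1)$, the squared length of $\theta$ is
$$|\delta|^2(1+\tau^2/b^2)\gtrsim(\varepsilon q+\sqrt q)\Big(1+\frac{\min\{1,\varepsilon^2q\}}a\Big)\ge\Phi .$$

**The contamination.** Under the alternative, treat the rows independently. Draw a new standard normal variable $s'$. Use Lemma B.2 to move $e^\top w$ from $\tau v^\top u+b\xi$ to $\tau s'+b\xi$. Each cell of $w$ changes with probability at most $1/d+2\tau/\sqrt d\le\varepsilon/2$, and the new $w$ is independent of $u$.

Next change the variance of each cell of $u$ to $1+\eta\varepsilon$ by a maximal coupling. By (F4), each cell changes with probability at most $\varepsilon/2$. The resulting rows are i.i.d. with law $P_0$, whatever the value of $\delta$.

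By Chernoff's inequality, some column exceeds its budget with probability at most $qe^{-\varepsilon N/6}=o(1)$. In that event the adversary does nothing.

**The new sample.** It remains to compare the law of $z_0$ under the alternative with $P_0$. We have
$$z_0=\big(u_0,\ \Pi g'+(\tau s+b\xi)e\big),\qquad u_0=g+\delta,\qquad s=v^\top g,$$
with $g\sim\mathcal N(0,I_p)$. The direction of $u_0$ is uniform and independent of $(|u_0|,s)$. Moreover,
$$|u_0|^2=(|\delta|+s)^2+\chi^2_{p-1},$$
where $|\delta|$, $s$ and the chi-square variable are independent.

The $\chi^2_{p-1}$ density is unimodal with maximum $O(p^{-1/2})$. Shifting it by $x$ therefore costs $O(|x|/\sqrt p)$ in total variation. Replace $s$ in the last display by an independent copy. This shows that the law of $(u_0,s)$ is within
$$O\big((\mathbb E|\delta|+1)/\sqrt p\big)=O(\sqrt\eta)+o(1)$$
of $\mathcal N(0,(1+\sigma^2)I_p)\otimes\mathcal N(0,1)$. By (F4), replacing $\sigma^2$ by $\eta\varepsilon$ costs a further $3\eta/2$ at most, and $z_0$ then has law $P_0$.

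The two laws of the observations are thus within $O(\sqrt\eta)+o(1)$ in total variation. For small $\eta$, every detector has risk greater than $\alpha$ at separation $c\,\Phi$. ∎
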